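# Online PCA Algorithms with Regret Bounds that Scale with the Noise Rather than the Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

For online Principal Component Analysis with target dimension $k$ and instances in the unit ball, the best known regret bound has order $\sqrt{kL}+k$, where $L$ is the total compression loss of the best subspace. We give an algorithm whose bound depends instead on the sum $V$ of the *squared* compression losses of that subspace. If no instance is farther than $\sigma$ from the subspace, then the regret is at most
$$11\sqrt{kV\log\frac{e\,L\min(1,k\sigma^2)}{V}}+6k .$$
This never exceeds the earlier bound by more than a constant factor, and it can remain constant while the earlier bound grows polynomially with the number of trials.

We prove a matching lower bound, including the logarithm, for all $L$, $V$ and $\sigma$ and every dimension $n\ge 2k$. The upper bound extends to centered PCA, to high probability and, at a small cost, to unknown parameters.

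**Keywords:** principal component analysis, online learning, second-order regret bounds, minimax regret, leverage scores

## 1. Introduction

Principal Component Analysis (PCA) summarizes points in $\mathbb R^n$ by a subspace of dimension $k$. It is most useful when the points are much closer to this subspace than to the origin. In the online version, a randomized algorithm commits to a subspace before each instance arrives and pays the squared distance between the two. Its *regret* is its expected total loss minus the total loss of the best fixed subspace.

Suppose the instances have norm at most one and the best subspace has total loss at most $L$. Warmuth and Kuzmin (2008, Theorem 6 and bound (7)) obtained regret $\sqrt{2Lk\log(n/k)}+k\log(n/k)$ for $k\le n/2$. Nie et al. (2016) observed that the same analysis gives
$$\sqrt{2kL}+k, \tag{1}$$
and proved that this order is optimal as a function of $L$. Much of the later work reduces time or memory (Allen-Zhu and Li, 2017; Carmon et al., 2019; Buzaglo et al., 2026) and does not improve on (1).

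The normalization hides a weakness of (1). For instances of norm at most $R$, its main term is $R\sqrt{2kL}$, so the guarantee gets worse as the signal gets stronger. We show that the main term can be bounded using the noise alone, and we determine its exact order.

As an example, take $T$ instances in the unit ball, each within distance $\sigma$ of the best subspace. Then (1) has order $\sigma\sqrt{kT}+k$, whereas our bound has order
$$\sigma^2\sqrt{kT\log\big(e\min(k,\sigma^{-2})\big)}+k .$$
For fixed $k$ and $\sigma=T^{-1/4}$, the bound drops from $T^{1/4}$ to a constant. The update of Warmuth and Kuzmin cannot achieve this with any learning rate.

Our algorithm keeps a modified covariance matrix. It adds each instance with a weight slightly above one, determined by the leverage score of the instance, and then shrinks the eigenvalues. A rational function, in place of the usual exponential, turns the eigenvalues into probabilities. With this choice the leverage score is controlled by the algorithm's own loss, up to a remainder that can be summed over trials.

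Bounds in terms of the comparator's squared losses originate in the expert setting (Cesa-Bianchi et al., 2007). The closest general result we know is that of Chen et al. (2021) for online linear optimization. For PCA its main term is $\widetilde O(\sqrt{\rho V})$, where $\rho$ is the dimension of the span of the loss matrices and can be of order $n^2$. Kotłowski and Neu (2019) use the log-determinant regularizer in bandit PCA and bound the regret by the learner's squared losses, also with polynomial factors of $n$. Our bounds do not depend on $n$.

Several of our tools are borrowed. Eigenvalue shrinking, and the idea of charging it to the tail of the spectrum, come from Frequent Directions (Ghashami et al., 2016). Traces of inverses serve as potentials in Batson et al. (2012) and Allen-Zhu et al. (2015). Online leverage scores are summed with log-determinants in Azoury and Warmuth (2001) and Cohen et al. (2016). Our instance weights play the role of the correction terms of Steinhardt and Liang (2014).

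Section 2 states the main theorem. Section 3 introduces the algorithm, and Section 4 proves its regret bound and discusses variants. Section 5 adds the estimation of a center. The lower bounds are in Section 6, and Section 7 lists open problems.

## 2. Setup of Online PCA with a Residual Budget

Fix $1\le k<n$. At trial $t$ the algorithm draws an orthogonal projection matrix $P_{t-1}$ of rank $k$. It receives $x_t\in\mathbb R^n$ with $\|x_t\|\le1$, chosen without knowledge of this draw, and incurs the compression loss $\|x_t-P_{t-1}x_t\|^2$. The number of trials $T$ is arbitrary, and logarithms are natural.

For a comparator projection $P$ of rank $k$, we write $U=I-P$ and call $u_t=x_t^\top Ux_t$ its *residuals*. We say that $P$ *fits the budget* $(L,V,\sigma)$ if
$$\sum_t u_t\le L,\qquad \sum_t u_t^2\le V,\qquad \max_t u_t\le\sigma^2 .$$
We always assume $0<\sigma\le1$ and $0<V\le\sigma^2L$, since larger values of $\sigma$ or $V$ impose no constraint. Define
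$$\beta=\min(1,k\sigma^2),\qquad \Lambda=\log\frac{e\beta L}{V}=1+\log\frac{\sigma^2L}{V}+\log\min(k,\sigma^{-2}). \tag{2}$$

**Theorem 1** *For every budget $(L,V,\sigma)$ the following hold.*

*(a) Algorithm 1, tuned for the budget, satisfies*
$$\mathbb E\sum_t\|x_t-P_{t-1}x_t\|^2-\sum_tu_t\;\le\;11\sqrt{kV\Lambda}+6k$$
*for every sequence and every $P$ that fits the budget.*

*(b) If $n\ge2k$, then every algorithm has regret $\Omega(\sqrt{kV\Lambda}+k)$ on some sequence whose best subspace fits the budget. The implied constant is absolute.*

Since $V\Lambda\le\beta L\le L$, part (a) always implies (1) up to a constant factor. If only $L$ is known, one may take $\sigma=1$ and $V=L$.

For instances of norm at most $R$, rescaling changes $6k$ to $6kR^2$ and $\beta$ to $\min(R^2,k\sigma^2)$. The square root term therefore stays bounded as $R$ grows.

## 3. Reweighting and Shrinking the Covariance Matrix

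A scalar function is applied to a symmetric matrix through its eigenvalues, and $y_+=\max(y,0)$. We use one result of Warmuth and Kuzmin (2008, Theorem 2 and Section 5): a symmetric matrix with eigenvalues in $[0,1]$ and trace $n-k$ is a convex combination of at most $n$ projections of rank $n-k$. Their Mixture Decomposition Algorithm finds such a combination.

Our algorithm has two parameters, $h>0$ and $r\ge1$. Set $c=h+4$, $M=rc$ and $\kappa=1-h/c+h/M\in(0,1]$. For $y\ge0$, define
$$\psi(y)=h\Big(\frac1{c+y}-\frac1{M+y}\Big)+\frac{\kappa c^2}{(c+y)^2}.$$
This function is positive and decreasing, with $\psi(0)=1$. Its first term is at most $(1-\kappa)c/(c+y)$, and its second term lies between $0$ and $\kappa c/(c+y)$. Hence
$$\frac{\psi(y)}c\le\frac1{c+y}\le\frac{\psi(y)}h+\frac1{M+y}. \tag{3}$$
We also have
$$\int_0^\infty\psi=h\log r+\kappa c\le h\log(er)+4. \tag{4}$$

> **Algorithm 1** Reweighted online PCA
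>
> **input:** $k$, $h$, $r$. Set $Z_0=0$.
>
> **for** $t=1$ to $T$ **do**
> 1. Let $W=\psi(Z_{t-1})$. Draw $P_{t-1}$ so that $\mathbb E[I-P_{t-1}]=(n-k)W/\operatorname{tr}W$.
> 2. Receive $x_t$ and incur the compression loss.
> 3. Compute the leverage score $p_t=x_t^\top(cI+Z_{t-1})^{-1}x_t$ and the weight $\alpha_t=1/(1-2p_t)$.
> 4. Add the instance: $\widehat Z_t=Z_{t-1}+\alpha_tx_tx_t^\top$.
> 5. Shrink: $Z_t=(\widehat Z_t-\lambda_tI)_+$, where $\lambda_t\ge0$ is the smallest value for which $\operatorname{tr}\psi(Z_t)\ge n-k$.

The trace in step 5 is continuous and nondecreasing in $\lambda_t$, and it equals $n$ for large $\lambda_t$. So $\lambda_t$ exists, and the trace is exactly $n-k$ whenever $\lambda_t>0$.

In step 1 we have $0\preceq W\preceq I$ and $\operatorname{tr}W\ge n-k$. The draw is therefore possible, and the expected loss at trial $t$ is at most
$$\ell_t=x_t^\top\psi(Z_{t-1})x_t\in[0,1].$$
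Since $p_t\le1/c\le1/4$, the weights satisfy $\alpha_t\le1+4p_t\le2$.

Besides a scalar search for $\lambda_t$, a trial needs one rank one update of an eigendecomposition and one mixture decomposition. These are also the main operations in the algorithm of Warmuth and Kuzmin.

The analysis uses two potentials of the same form. Call a function $\chi$ *admissible* if
$$\chi(y)=\int\frac{d\mu(a)}{(a+y)^2}$$
for a finite nonnegative measure $\mu$ on $[c,\infty)$. The function $\psi$ is admissible: take density $h$ on $[c,M]$ and an atom of mass $\kappa c^2$ at $c$. For $Z\succeq0$ with eigenvalues $z_i$, define
$$\Phi_\chi(Z)=\sum_i\int_0^{z_i}\chi=\int\Big(\frac na-\operatorname{tr}(aI+Z)^{-1}\Big)d\mu(a).$$
We first show that adding an instance raises every such potential.

**Lemma 2** *For admissible $\chi$,*
$$\Phi_\chi(\widehat Z_t)-\Phi_\chi(Z_{t-1})\ge(1+p_t)\,x_t^\top\chi(Z_{t-1})x_t .$$

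**Proof** Let $A=aI+Z_{t-1}$ with $a\ge c$, so that $x_t^\top A^{-1}x_t\le p_t$. By the Sherman–Morrison formula,
$$\operatorname{tr}A^{-1}-\operatorname{tr}(A+\alpha_tx_tx_t^\top)^{-1}=\frac{\alpha_t\,x_t^\top A^{-2}x_t}{1+\alpha_t\,x_t^\top A^{-1}x_t}\ge\frac{\alpha_t}{1+\alpha_tp_t}\,x_t^\top A^{-2}x_t .$$
The last fraction equals $1/(1-p_t)\ge1+p_t$. Integrating with respect to $\mu$ gives the claim. ■

Next we charge the shrinking step to the comparator. Let $\Gamma_t=\widehat Z_t-Z_t$ be the part that is removed.

**Lemma 3** *For every projection $P$ of rank $k$,*
$$\Phi_\psi(\widehat Z_t)-\Phi_\psi(Z_t)\le\operatorname{tr}(U\Gamma_t)\qquad\text{and}\qquad\operatorname{tr}\Gamma_t\le(k+1)\operatorname{tr}(U\Gamma_t).$$

**Proof** If $\lambda_t=0$, then $\Gamma_t=0$ and both claims hold. Assume $\lambda_t>0$. Since $0\preceq\Gamma_t\preceq\lambda_tI$,
$$\operatorname{tr}(U\Gamma_t)\ge\operatorname{tr}\Gamma_t-k\lambda_t. \tag{5}$$
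The matrix $G=I-\psi(Z_t)$ has trace $k$. It is supported on the range of $Z_t$, where $\Gamma_t$ acts as $\lambda_tI$. Thus $\operatorname{tr}(G\Gamma_t)=k\lambda_t$. The matrices $\widehat Z_t$ and $Z_t$ share an eigenbasis and $\psi$ is decreasing, so
$$\Phi_\psi(\widehat Z_t)-\Phi_\psi(Z_t)\le\operatorname{tr}(\psi(Z_t)\Gamma_t)=\operatorname{tr}\Gamma_t-k\lambda_t .$$
With (5), this proves the first claim.

All eigenvalues of $G$ are strictly below one and they sum to $k$. Hence $G$, and therefore $Z_t$, has rank at least $k+1$. It follows that $\operatorname{tr}\Gamma_t\ge(k+1)\lambda_t$, and (5) gives the second claim. ■

**Lemma 4** *For every projection $P$ of rank $k$ and every admissible $\chi$,*
$$\sum_t(1+p_t)\ell_t\le k\int_0^\infty\psi+\sum_t\alpha_tu_t, \tag{6}$$
$$\sum_tx_t^\top\chi(Z_{t-1})x_t\le k\int_0^\infty\chi+(k+1)\chi(0)\sum_t\alpha_tu_t. \tag{7}$$

**Proof** Summing Lemma 2 over trials gives
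$$\sum_t(1+p_t)\,x_t^\top\chi(Z_{t-1})x_t\le\Phi_\chi(Z_T)+\sum_t\big(\Phi_\chi(\widehat Z_t)-\Phi_\chi(Z_t)\big). \tag{8}$$
Each of the $k$ largest eigenvalues of $Z_T$ contributes at most $\int_0^\infty\chi$ to $\Phi_\chi(Z_T)$. Every other eigenvalue $z$ contributes at most $\chi(0)z$. By Ky Fan's principle, these $n-k$ smallest eigenvalues sum to at most $\operatorname{tr}(UZ_T)$. Therefore
$$\Phi_\chi(Z_T)\le k\int_0^\infty\chi+\chi(0)\operatorname{tr}(UZ_T).$$

By Lemma 3, the $t$th summand on the right of (8) is at most $\operatorname{tr}(U\Gamma_t)$ when $\chi=\psi$. For general $\chi$, it is at most $\chi(0)\operatorname{tr}\Gamma_t\le(k+1)\chi(0)\operatorname{tr}(U\Gamma_t)$.

Finally, $Z_T+\sum_t\Gamma_t=\sum_t\alpha_tx_tx_t^\top$, so
$$\operatorname{tr}(UZ_T)+\sum_t\operatorname{tr}(U\Gamma_t)=\sum_t\alpha_tu_t .$$
Substituting into (8) proves both inequalities. ■

## 4. Regret Bound for Uncentered PCA

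In (6) the leverage score multiplies both the loss of the algorithm and that of the comparator. A trial therefore adds to the regret bound only when $\ell_t$ is at most a constant times $u_t$. In such a trial, (3) bounds the leverage score by $O(u_t/h)$ plus the remainder
$$q_t=x_t^\top(MI+Z_{t-1})^{-1}x_t .$$
The next lemma controls this remainder. It is the step that lets $k\sigma^2$ replace the squared norm of the instances.

**Lemma 5** *If $P$ fits the budget $(L,V,\sigma)$, then $\sum_tq_tu_t\le k/e+5\beta L/M$.*

**Proof** Since $q_t\le1/M$, the sum is at most $L/M$. This settles the case $\beta=1$.

For $\beta=k\sigma^2$, use the admissible function
$$\chi(y)=\frac1{M+y}-\frac1{M\sigma^{-2}+y}.$$
It satisfies $\chi(0)\le1/M$ and $\int_0^\infty\chi=\log\sigma^{-2}$. Moreover, $q_t\le x_t^\top\chi(Z_{t-1})x_t+\sigma^2/M$. Using $u_t\le\sigma^2$, inequality (7) and $\alpha_t\le2$, we obtain
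$$\sum_tq_tu_t\le\sigma^2\Big(k\log\sigma^{-2}+\frac{2(k+1)L}M\Big)+\frac{\sigma^2L}M .$$
The claim follows from $\sigma^2\log\sigma^{-2}\le1/e$ and $2k+3\le5k$. ■

We can now bound the loss for arbitrary parameters. The quadratic term on the left will be used in Sections 4.2 and 4.3.

**Theorem 6** *For all $h>0$ and $r\ge1$, and every $P$ that fits a budget $(L,V,\sigma)$, Algorithm 1 satisfies*
$$\sum_t\Big(\ell_t+\frac{\ell_t^2}{2c}\Big)\le\sum_tu_t+6k+kh\log(er)+\frac{8V+20\beta L/r}h. \tag{9}$$

**Proof** Combining (6) with (4) and $\alpha_t\le1+4p_t$ gives
$$\sum_t\Big(\ell_t+\frac{p_t\ell_t}2-u_t\Big)\le4k+kh\log(er)+\sum_tp_t\Big(4u_t-\frac{\ell_t}2\Big).$$
By (3), we have $\ell_t/c\le p_t\le\ell_t/h+q_t$. On the left we use the lower bound on $p_t$. On the right we use
$$p_t\Big(4u_t-\frac{\ell_t}2\Big)\le\Big(\frac{\ell_t}h+q_t\Big)\Big(4u_t-\frac{\ell_t}2\Big)_+\le\frac{8u_t^2}h+4q_tu_t ,$$
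which holds because $\max_\ell\,\ell(4u-\ell/2)=8u^2$. Now sum over $t$ and apply Lemma 5, noting that $M\ge rh$ and $4+4/e\le6$. ■

Choose $r=\beta L/V\ge1$ and $h=\sqrt{28V/(k\Lambda)}$. Then
$$\text{(expected total loss of alg.)}-\text{(total loss of }P)\le6k+kh\Lambda+\frac{28V}h\le6k+11\sqrt{kV\Lambda}.$$
This proves Theorem 1(a).

### 4.1 Comparison with the Exponential Update

A sharper analysis of the earlier algorithm could not give Theorem 1(a), even in the plane.

**Theorem 7** *Let $n=2$ and $k=1$. For every integer $L\ge1$ there is a sequence of length $L^2+2L$ on which the tuned Algorithm 1 has regret at most $17$. On the same sequence, Algorithm 5 of Warmuth and Kuzmin (2008), started at $I/2$, has regret at least $\sqrt L/9$ for every learning rate $\eta>0$.*

**Proof** A *group* consists of $e_1$ followed by $L$ copies of $e_2/\sqrt L$. Present $L$ groups and then $L$ copies of $e_1$. The best subspace is spanned by $e_1$ and has loss $L$. It fits the budget $(L,1,L^{-1/2})$, for which $\Lambda=1$. Theorem 1(a) gives the first claim.

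Let $s(z)=1/(1+e^{-z})$. The exponential update discards direction $e_2$ with probability $s(\eta y)$, where $y$ is the past squared mass along $e_1$ minus that along $e_2$. For $z\ge0$ we have $s(z)\ge\frac12+\frac29\min(z,1)$. Each group therefore costs
$$\frac12+\frac1L\sum_{i=1}^Ls(\eta i/L)\ge1+\frac{\min(\eta,1)}9 .$$
The final copies of $e_1$ cost $\sum_{i=0}^{L-1}s(-\eta i)\ge\frac14\min(L,1/\eta)$. The groups give the claimed regret when $\eta\ge L^{-1/2}$, and the final copies give it otherwise. ■

### 4.2 Bounds that Hold with High Probability

With the mixture decomposition, the loss in a trial can have variance of order $\ell_t$. The total loss may then fluctuate by $\sqrt L$, which can exceed our regret bound. A different draw in step 1 avoids this.

By a theorem of Horn (1954), every vector in $[0,1]^n$ with sum $n-k$ is the diagonal of a real projection of rank $n-k$. Work in an eigenbasis of $W$, and let $Q$ be such a projection with the same diagonal as $(n-k)W/\operatorname{tr}W$. Draw a diagonal matrix $S$ of independent uniform signs and set $I-P_{t-1}=SQS$. This has the required expectation. For $n-k=1$, it is the random sign sampling of Kotłowski and Neu (2019).

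**Corollary 8** *With this draw, with probability at least $1-\delta$, the realized total loss is at most the right side of (9) plus $4c\log(1/\delta)$.*

**Proof** Let $X_t\le1$ be the realized loss at trial $t$ minus its conditional mean. Write $y$ for $x_t$ in the eigenbasis. Since $Q_{ij}^2\le Q_{ii}Q_{jj}$, the conditional variance of $X_t$ is
$$2\sum_{i\ne j}Q_{ij}^2y_i^2y_j^2\le2\Big(\sum_iQ_{ii}y_i^2\Big)^2\le2\ell_t^2 .$$
Let $\theta=1/(4c)$. Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\sum_{s\le t}(\theta X_s-2\theta^2\ell_s^2)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tX_t\le\sum_t\frac{\ell_t^2}{2c}+4c\log\frac1\delta .$$
The conditional means are at most $\ell_t$, so (9) completes the proof. ■

With the tuned parameters, the realized regret against every $P$ that fits the budget is thus $O(\sqrt{kV\Lambda}+k)$ with probability at least $1-e^{-k}$.

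### 4.3 Learning without Knowing the Budget

Like (1), Theorem 1(a) assumes tuned parameters. To remove this assumption we combine copies of Algorithm 1 by the method of Chen et al. (2021), which builds on Bubeck et al. (2017). We include the short argument needed here.

**Theorem 9** *Given only $k$ and $T\ge\max(k,2)$, a combination of $O(\log^2T)$ copies of Algorithm 1 has expected total loss at most*
$$\sum_tu_t+O\big(\sqrt{kV\Lambda}+k+\sqrt{V\tau}+\tau\big),\qquad\tau=\log(2+V+\log T),$$
*simultaneously for every $P$ and every budget that $P$ fits.*

**Proof** Let $J=\lceil2\log_2T\rceil$. Run one copy for each pair of powers of two $h\in[2^{-J},2^J]$ and $r\in[1,2^J]$, and let $N$ be the number of copies. For copy $i$, put $s_i=2c_i$ and $g_{t,i}=\ell_{t,i}+\ell_{t,i}^2/s_i$. At trial $t$, follow copy $i$ with probability $\pi_{t-1,i}$, where
$$\pi_{0,i}\propto s_i^{-2},\qquad\pi_{t,i}=\pi_{t-1,i}\exp\big((\nu_t-g_{t,i})/s_i\big),$$
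and $\nu_t$ is chosen so that $\pi_t$ sums to one.

Since $e^{-z-z^2}\le1-z$ on $[0,\frac12]$,
$$\pi_{t,i}(1-\nu_t/s_i)\le\pi_{t,i}\,e^{-\nu_t/s_i}\le\pi_{t-1,i}(1-\ell_{t,i}/s_i).$$
Multiply by $s_i$ and sum over $i$ and $t$. After telescoping, the expected total loss is at most $\sum_is_i\pi_{0,i}+\sum_t\nu_t$.

All $s_i$ are at least $8$, and at least half of them are at most $10$. Hence $\sum_is_i\pi_{0,i}\le25$ and $\pi_{0,i}\ge1/(Ns_i^2)$. Using $\pi_{T,i}\le1$ to bound $\sum_t\nu_t$, we find that the expected total loss is at most
$$25+\sum_tg_{t,i}+s_i\log(Ns_i^2)\qquad\text{for every }i. \tag{10}$$

It remains to choose $i$. If all residuals vanish, take $h=r=1$ and apply (9) with arbitrarily small $L$ and $V$.

Otherwise we may assume that the three budget constraints are equalities, because the claimed bound is nondecreasing in $L$, $V$ and $\sigma$. Then $V\ge\sigma^4$ and $L\le T\sigma^2$, so $\beta L/V\le kT\le T^2$. Put $D=k\Lambda+\tau$ and take the smallest grid values $r\ge\beta L/V$ and $h\ge\sqrt{V/D}$. They satisfy
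$$\log(er)\le2\Lambda,\qquad h\le2\sqrt{V/D}+T^{-2},\qquad\log(Ns_i^2)=O(\tau).$$
By (9) and (10), the regret against $P$ is $O(k+\tau+hD+V/h)$. Since $D/T^2=O(k)$, this is $O(k+\tau+\sqrt{VD})$. ■

When $k\ge\tau$, not knowing the budget therefore costs only a constant factor.

## 5. Centered Online PCA

In the centered problem, the algorithm also chooses a center $m_{t-1}$ and pays $\|(I-P_{t-1})(x_t-m_{t-1})\|^2$. A comparator is a pair $(m,P)$, with residuals $u_t=\|U(x_t-m)\|^2$. The bound of Warmuth and Kuzmin (2008, Corollary 9) for this problem has an additional term that grows like $\log T$. Ours has no such term.

We use their choice of center: $m_0=0$, and $m_t$ is the mean of the first $t$ instances. The first projection is arbitrary. From trial 2 on, we run Algorithm 1 on $z_t=x_t-m_{t-1}$, tuned for the budget $(30L,30V,\min(1,2\sigma))$.

**Theorem 10** *Suppose the instances have pairwise distances at most one; their norms may be arbitrary. For every $(m,P)$ that fits the budget $(L,V,\sigma)$, the expected total loss is at most*
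$$\sum_tu_t+100\sqrt{kV\Lambda}+6k+\|x_1\|^2 .$$

**Proof** The first trial costs at most $\|x_1\|^2$. For $t\ge2$ we have $\|z_t\|\le1$, and $\tilde u_t=\|Uz_t\|^2$ satisfies
$$\sqrt{\tilde u_t}\le\sqrt{u_t}+\frac1{t-1}\sum_{s<t}\sqrt{u_s}\le2\sigma .$$
Hardy's inequality states that for $p>1$, taking running averages multiplies the $p$-norm of a sequence by at most $p/(p-1)$ (Hardy et al., 1952, Theorem 326). The cases $p=2$ and $p=4$ give
$$\sum_{t\ge2}\tilde u_t\le9L,\qquad\sum_{t\ge2}\tilde u_t^2\le(7/3)^4V\le30V .$$
So $P$ fits the enlarged budget on the sequence $z_t$. For that budget the quantity (2) is at most $\Lambda+\log4\le2.4\Lambda$. By Theorem 1(a), the trials $t\ge2$ cost at most $\sum_{t\ge2}\tilde u_t+94\sqrt{kV\Lambda}+6k$.

The update formula for the sample covariance (Warmuth and Kuzmin, 2008, Lemma 7) gives
$$\sum_{t\ge2}\Big(1-\frac1t\Big)\tilde u_t=\sum_t\|U(x_t-m_T)\|^2\le\sum_tu_t .$$
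By the Cauchy–Schwarz inequality, $\sum_{t\ge2}\tilde u_t/t\le\sqrt{30V}\le6\sqrt{kV\Lambda}$. Adding these bounds proves the theorem. ■

## 6. Lower Bounds

We now prove Theorem 1(b), so $n\ge2k$ throughout. Each of the two logarithms on the right of (2) needs its own construction. Both constructions draw random instances in phases and refine the comparator after each phase. This pattern appears in the lower bounds of Ben-David et al. (2009) and Nie et al. (2016). The additional difficulty here is to keep the residuals of the final comparator small in every phase.

Say that a random sequence *forces regret* $\rho$ if it comes with a projection $P$, depending on the sequence, such that $P$ always fits the budget and the expected loss of every algorithm exceeds that of $P$ by at least $\rho$. Our random sequences take finitely many values and do not depend on the algorithm. We set $b=256$ and use the following standard estimate.

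**Lemma 11** *Let $\xi$ be a sum of independent mean zero variables in $[-1,1]$, with total variance $v\ge\frac12$. Then $\mathbb E|\xi|\ge\sqrt{v/5}$.*

**Proof** We have $\mathbb E\xi^4\le3v^2+v\le5v^2$. Hölder's inequality gives $v\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}$, and the claim follows. ■

The first construction reveals $k$ angles with increasing precision.

**Lemma 12** *Let $J\ge1$ be an integer with $b^{J-1}\le\sigma^2L/V$ and $JV\ge600k$. Then some random sequence forces regret $\Omega(\sqrt{kJV})$.*

**Proof** Put
$$K=b^J,\qquad N=\frac V{600kJ\sigma^4},\qquad N_j=\lfloor Nb^j\rfloor,\qquad\theta_j=4^{-j}.$$
Split $\mathbb R^{2k}$ into $k$ orthogonal planes, and keep a current unit vector in each.

Phase $j=1,\dots,J$ consists of $kN_j$ *rounds*, each made of one or more trials. In a trial, pick a plane uniformly. With probability $1/(K+1)$, present the *long* instance, which is $\sigma$ times the current vector of that plane. Otherwise present the *short* instance, which lies in the same plane, is perpendicular to the current vector and has norm $\sigma/\sqrt K$. A round ends after its first long instance or after $K$ trials, whichever comes first.

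For a given plane and phase $j$, let $A$ and $B$ be the total squared norms of the long and short instances, and let $\xi=A-B$. At the end of the phase, rotate the current vector counterclockwise by $\theta_j$ if $\xi<0$. The comparator $P$ projects onto the span of the $k$ final vectors.

Let $\delta$ be the angle between the vector used in phase $j$ and the final vector of the same plane. Then
$$\delta\in[\theta_j,\tfrac43\theta_j]\ \text{ if }\xi<0,\qquad\delta\in[0,\tfrac13\theta_j]\ \text{ otherwise}. \tag{11}$$

*The budget.* Every instance has norm at most $\sigma$, so every residual is at most $\sigma^2$. The residuals in one round sum to at most $2\sigma^2$. Their overall sum is therefore at most
$$2\sigma^2kN\sum_{j\le J}b^j\le600\,\sigma^2kNb^{J-1}\le L .$$
In a round of phase $j$, the squared residuals sum to at most $\sigma^4(\frac43\theta_j)^4+\sigma^4/K\le5\sigma^4b^{-j}$. Their overall sum is at most $5kJN\sigma^4\le V$.

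*The regret.* Given the past, each instance has second moment proportional to the identity on $\mathbb R^{2k}$. So any algorithm loses in expectation at least half of the total squared norm. In a given plane and phase, $P$ loses $B+\xi\sin^2\delta$. The expected regret is thus at least the sum, over planes and phases, of
$$\mathbb E\big[\tfrac12(A+B)-B-\xi\sin^2\delta\big]=\mathbb E\big[\tfrac12\xi-\xi\sin^2\delta\big]. \tag{12}$$

A single trial changes $\xi/\sigma^2$ by an amount with mean zero and variance $1/(kK)$. The expected length of a round is
$$(K+1)\big(1-(1+1/K)^{-K}\big)\ge K/2 .$$
The rounds contribute independent terms in $[-1,1]$ to $\xi/\sigma^2$. By Wald's identities, each has mean zero and variance at least $1/(2k)$. Hence $\mathbb E\xi=0$, and Lemma 11 gives $\mathbb E|\xi|\ge\sigma^2\sqrt{N_j/10}$, which also holds trivially when $N_j=0$.

The positive and negative parts of $\xi$ both have mean $\frac12\mathbb E|\xi|$. By (11), the quantity (12) is at least
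$$\tfrac12\,\mathbb E|\xi|\,\big(\sin^2\theta_j-\theta_j^2/9\big)\ge\tfrac13\,\theta_j^2\sigma^2\sqrt{N_j/10}.$$
The assumption $JV\ge600k$ gives $N\ge J^{-2}$. For $j\ge J/2$ we then have $Nb^j\ge1$, and so $\theta_j^2\sqrt{N_j}\ge\sqrt{N/2}$. Summing over these phases and all planes gives regret $\Omega(kJ\sigma^2\sqrt N)=\Omega(\sqrt{kJV})$. ■

The second construction produces the factor $\log k$. It repeatedly removes directions from a large subspace. Later phases remove fewer directions, and this allows them to use longer instances.

**Lemma 13** *Let $J\ge1$ be an integer with $b^J\le\min(k,\sigma^{-2})$ and $JV\ge2k$. Then some random sequence forces regret $\Omega(\sqrt{kJV})$.*

**Proof** Let $n_0$ be the largest multiple of $b^J$ not exceeding $k$, so that $n_0\ge k/2$. Put
$$n_1=k+\sum_{j=1}^Jn_0b^{-j}\le2k,\qquad N=\Big\lfloor\frac V{2kJ\sigma^4}\Big\rfloor,\qquad\varepsilon=\frac2{b-3}<0.01 .$$
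Since $J\sigma^2\le1$ and $JV\ge2k$, we have $N\ge1$.

We work in $\mathbb R^{n_1}$. Partition the first $n_0$ coordinates into consecutive pairs and, for each $j$, into consecutive *$j$-blocks* of size $b^j$. We construct projections $I=Q_0\succeq Q_1\succeq\dots\succeq Q_J=P$.

Phase $j$ has $n_1N$ trials. In each, draw $i$ uniformly from $\{1,\dots,n_1\}$ and present
$$x=\tfrac12\sigma b^{j/2}Q_{j-1}e_i ,$$
which has norm at most one. Let $f_i$ be the number of times $i$ is drawn in this phase. At the end of the phase, *mark* the coordinate with the smaller count in each pair, breaking ties by index.

For every $j$-block, choose a unit vector $v$ that is supported on the marked coordinates of the block, is orthogonal to all vectors chosen earlier, and satisfies
$$v_i^2\le2(1+\varepsilon)b^{-j}\quad\text{for all }i. \tag{13}$$
Obtain $Q_j$ by subtracting the matrices $vv^\top$ from $Q_{j-1}$. By the choice of $n_1$, the final projection $P$ has rank $k$.

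*Existence of $v$.* Each earlier vector is supported either inside the block or outside it, and at most $b^j/(b-1)$ are supported inside. The support and orthogonality conditions therefore define a subspace of dimension
$$s\ge\frac{b^j}2-\frac{b^j}{b-1}=\frac{b^j}{2(1+\varepsilon)} .$$
A vertex of the intersection of this subspace with the cube $[-1,1]^{n_1}$ has at least $s$ coordinates equal to $\pm1$. Normalizing such a vertex gives (13).

*The budget.* Fix a phase $j$ and put $g_i=b^j(Q_{j-1}-P)_{ii}$. The instance with index $i$ has residual $\sigma^2g_i/4$. Write $g=g'+g''$, where $g'$ comes from the vectors chosen at the end of phase $j$ and $g''$ from those chosen later. Both vanish beyond the first $n_0$ coordinates.

The vector $g'$ is supported on the $n_0/2$ marked coordinates, and its entries sum to $n_0$. By (13),
$$0\le g_i'\le2(1+\varepsilon),\qquad0\le g_i''\le\frac{2(1+\varepsilon)}{b-1}=\varepsilon .$$
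So $g_i\le4$, and every residual is at most $\sigma^2$. There are at most $V/\sigma^4$ trials in all, and $V/\sigma^2\le L$. Hence $P$ fits the budget.

*The regret.* Given the past, an instance of phase $j$ has second moment $\sigma^2b^jQ_{j-1}/(4n_1)$. The expected loss of any algorithm on it is at least
$$\frac{\sigma^2b^j}{4n_1}(\operatorname{tr}Q_{j-1}-k)=\frac{\sigma^2}{4n_1}\sum_ig_i ,$$
which is a deterministic number. The expected regret in the phase is therefore at least
$$\frac{\sigma^2}4\,\mathbb E\sum_{i\le n_0}(N-f_i)g_i. \tag{14}$$

We compare $g$ with the vector $\bar g$ that equals $2$ on the marked coordinates and $0$ elsewhere. The difference $f_1-f_2$ is a sum of independent mean zero terms in $[-1,1]$ with total variance $2N$. By Lemma 11,
$$\mathbb E\sum_i(N-f_i)\bar g_i=\frac{n_0}2\,\mathbb E|f_1-f_2|\ge0.3\,n_0\sqrt N .$$
We also have $\|g'-\bar g\|^2=\|g'\|^2-2n_0\le2\varepsilon n_0$ and $\|g''\|\le\varepsilon\sqrt{n_0}$. Thus $\|g-\bar g\|\le0.2\sqrt{n_0}$ for every outcome. Since $\mathbb E\sum_{i\le n_0}(N-f_i)^2\le n_0N$, the Cauchy–Schwarz inequality gives
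$$\mathbb E\Big|\sum_{i\le n_0}(N-f_i)(g_i-\bar g_i)\Big|\le0.2\,n_0\sqrt N .$$
So (14) is at least $\sigma^2n_0\sqrt N/40$. Summing over phases gives regret $\Omega(kJ\sigma^2\sqrt N)=\Omega(\sqrt{kJV})$. ■

**Proof of Theorem 1(b)** Drawing $k$ instances independently and uniformly from $e_1,\dots,e_{2k}$ forces regret $k/2$, with all residuals equal to zero. Now let
$$J=\max\Big(1+\Big\lfloor\log_b\frac{\sigma^2L}V\Big\rfloor,\ \big\lfloor\log_b\min(k,\sigma^{-2})\big\rfloor\Big).$$
By (2), $J=\Omega(\Lambda)$. If $JV<600k$, then $\sqrt{kV\Lambda}=O(k)$ and the bound $k/2$ suffices. Otherwise Lemma 12 or Lemma 13 applies. In every case, some random sequence forces regret $\Omega(\sqrt{kV\Lambda}+k)$.

It remains to ensure that the *best* subspace fits the budget. Halve all instances. This divides the forced regret by four and makes the three budget constraints strict. Then append $s$ copies of an orthonormal basis of the range of $P$. These cost $P$ nothing, so they cannot decrease the regret against $P$.

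The covariance matrix is now $C+sP$, where $C$ does not depend on $s$. Its gap after the $k$th eigenvalue is $s-O(1)$, so the best rank $k$ projection is $P+O(1/s)$. The residuals of this projection on the appended instances sum to $O(1/s)$, and its other residuals converge to those of $P$. For large $s$ it therefore fits the budget, for each of the finitely many outcomes. Given an algorithm, some outcome has regret at least the average. ■

## 7. Conclusions

For $k\le n/2$, the minimax regret of online PCA under a residual budget is $\Theta(\sqrt{kV\Lambda}+k)$. Its main term can be bounded without reference to the norm of the instances. The logarithm has two sources: the comparator can be located at many angular scales, and it can be cut out of a larger subspace in many stages.

Three questions remain open. First, we have not optimized constants, and (1) has the smaller constant when the residuals are as large as the instances. Second, for $k>n/2$ our upper bound still holds but need not be tight, since the bound of Warmuth and Kuzmin improves as $n-k$ becomes small. Third, Algorithm 1 stores an $n\times n$ matrix, and we do not know whether its guarantee is attainable with the $O(nk)$ memory used by Buzaglo et al. (2026).
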